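# Importance Weights Can Make the Ensemble Kalman Filter Count the Prior Twice: A Sharp Rank Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The current-ensemble schemes of Klebanov, Schillings and Wrischnig attach exact importance weights to the stochastic ensemble Kalman filter (EnKF) in order to remove its bias under nonlinear observations. We determine when they succeed. Consider a model with additive Gaussian noise, continuous coefficients of polynomial growth and an initial law with all moments, in which the proposals can have densities. Let $k$ be the corank of the mean-field Kalman gain. At the first assimilation step, the two schemes with individual proposals are consistent if and only if $k=0$, and the mixture scheme is consistent if and only if $k\le 2$. In every other case the weighted ensemble converges to an explicit wrong distribution. For mixture targets, this is the posterior multiplied once more by a marginal of the prior. For $k=2$, the root-mean-square error of the mixture scheme is at least a negative power of $\log N$.

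The main tool is a coverage law for importance sampling with collapsing Gaussian proposals. It also gives the sharp size of the jitter that the mixture scheme needs at the first step under partial observations. Finally, we construct models in dimensions one and two in which transported quasi-Monte Carlo points turn the consistent mixture scheme into an inconsistent one.

**Keywords.** Ensemble Kalman filter • Importance sampling • Inconsistency • Coverage process • Transported quasi-Monte Carlo

**2020 Mathematics Subject Classification.** 60G35 • 65C05 • 65C35 • 60D05

## 1. Introduction

An ensemble filter represents the law of a hidden state $x_t\in\mathbb R^d$, given noisy observations $y_s\approx h(x_s)$ for $s\le t$, by a weighted sample
$$\hat P_t=\sum_{i=1}^N w_i\,\delta_{\tilde x_i}.$$
The stochastic EnKF obtains the points $\tilde x_i$ by shifting forecast particles $\hat x_i$ with an estimated gain $K_N$, and it keeps the weights equal. Outside linear-Gaussian models its limit is in general not the posterior.

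Klebanov, Schillings and Wrischnig [KSW] correct this by importance sampling (IS). Given the forecast ensemble, $\tilde x_i$ is exactly Gaussian with covariance $K_NRK_N^\top$, where $R$ is the observation covariance. Taking the individual (I) or the mixture (M) density as target and as proposal, they obtain three *current-ensemble* schemes $\mathtt{II}_{\mathsf c}$, $\mathtt{MI}_{\mathsf c}$ and $\mathtt{MM}^{\mathsf{str}}_{\mathsf c}$. Of their six Monte Carlo schemes, only these apply to nonlinear $h$. Their error bound is conditional on the variance of the weights, and they ask for a finite-variance theory covering these schemes and nonlinear $h$ [KSW, Section 9].

We show that, in general, not even consistency holds. Take the forecast law $\mathcal N(0,I_3)$ and $h(x)=(x_1^2,x_2^2,x_3^2)$, and let $\ell$ be the likelihood. For every observation and every $R$, the mixture scheme converges to the law proportional to
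$$\ell(x)\,e^{-|x|^2}\qquad\text{instead of}\qquad \ell(x)\,e^{-|x|^2/2}.$$
In the same model in dimension one or two, it is consistent. Table 1 gives the general answer.

**Table 1.** Limits at the first step, under assumptions (M) and (H) of Section 5. Here $k=d-\operatorname{rank}\operatorname{Cov}[x_1,h(x_1)]$.

| Corank | $\mathtt{II}_{\mathsf c}$, $\mathtt{MI}_{\mathsf c}$ | $\mathtt{MM}^{\mathsf{str}}_{\mathsf c}$ |
|---|---|---|
| $k=0$ | posterior | posterior |
| $k=1$ | wrong limit | posterior |
| $k=2$ | wrong limit | posterior, at best logarithmically in mean square |
| $k\ge3$ | wrong limit | wrong limit |

The reason is geometric. In $k$ directions the estimated gain consists of sampling error alone, so the proposals have width of order $N^{-1/2}$ there. A Gaussian sample of size $N$ reaches about $\sqrt{2\log N}$ standard deviations. The mixture estimator therefore sees the target only on a union of $N$ thin ellipsoids, whose cross-sections add up to about $N^{1-k/2}(\log N)^{k/2}$. For $k\le2$ they cover almost all of the target. For $k\ge3$ they cover a vanishing fraction, which is locally proportional to a marginal of the prior. Self-normalization retains that factor.

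**Contributions.**

- **(C1) A coverage law.** For Gaussian proposals that collapse in $k$ directions, we find the limits of the three self-normalized estimators, including the whole critical window for mixture weights (Theorem 4.3).
- **(C2) A sharp rank criterion.** We prove Table 1 (Theorems 5.2 and 5.4). The positive entries extend to any finite horizon under multinomial or stratified resampling (Corollary 5.3).
- **(C3) Thresholds without symmetry.** Suppose that the gain has full rank $d-k$ because only $d-k$ quantities are observed, and that the singular proposals are regularized by a jitter $\delta_N$. The consistency threshold for the first step of the mixture scheme is $\delta_N\asymp N^{-1/k}(\log N)^{-1/2}$ (Corollary 6.1). The same effect occurs in weakly observed linear-Gaussian models (Example 6.2).
- **(C4) Failure caused by quasi-Monte Carlo.** A more accurate estimate of a vanishing gain gives narrower proposals. With transported quasi-Monte Carlo (TQMC), the mixture scheme can fail already for $k=1$ (Theorem 7.1).

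**Outline.** Sections 2 and 3 cover related work and notation. Section 4 treats collapsing proposals in general, and Sections 5–7 apply the results to filtering. Section 8 concludes. The appendices contain the geometric and matrix lemmas.

## 2. Related Work

The EnKF was used as an importance proposal by Mandel and Beezley [MB] and by Papadakis et al. [PMCG]. The schemes studied here are those of [KSW], and their mixture weights are the balance heuristic of Veach and Guibas [VG]. The mean-field limit of the unweighted EnKF is analyzed in [LMT]. The negative results for weighted filters that we know of concern growing dimension [BLB, MHS]. In our main theorem the model and the dimension are fixed.

Mixture proposals centred at a previous sample also appear in layered and Markov chain importance sampling [MELC, SK]. Delyon and Portier [DP] analyze weights built from a kernel density estimate. Aeckerle-Willems, Klebanov and Weissmann [AKW] bound the IS error for kernel proposals in terms of the accuracy of the density estimate. These are upper bounds for bandwidths at which that estimate is consistent. Our threshold lies below this range, and our bandwidth matrix is random, anisotropic and computed from the centres.

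We borrow two ideas. Truncating weights at the level that a sample can reach is the classical route to weak laws of large numbers. Chatterjee and Diaconis [CD] use it to determine IS sample sizes, and [BFMS] refines their result for rare events. The expression $1-e^{-\lambda u}$ below is the covered fraction of a Boolean model [Ha]. To our knowledge, the wrong limits, the rank criterion and the TQMC examples are new.

## 3. Notation

We identify laws with their densities and write $P(g)=\int g\,dP$. The density of $\mathcal N(0,Q)$ is $\varphi_Q$, and $|w|_R=|R^{-1/2}w|$. The open ball of radius $M$ about the origin is $B_M$, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$. The classes $C_b$ and $C_{\rm pol}$ consist of the continuous functions that are bounded, respectively of at most polynomial growth. Constants $c,C>0$ do not depend on $N$.

For a subspace $V\subset\mathbb R^d$, fixed by the context, and $\psi\ge0$, put
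$$\psi^\perp(x)=\int_V\psi(x+v)\,dv,$$
with $\psi^\perp=\psi$ if $V=\{0\}$. For a density $\psi$, this is its marginal on $V^\perp$. Fubini's theorem gives $\int\psi\chi^\perp=\int\psi^\perp\chi$.

## 4. Importance Reweighting with Collapsing Proposals

For each $N$, let $z_1,\dots,z_N$ be random points of $\mathbb R^d$. Let $\hat x_i=z_i+\eta_i$, where the $\eta_i\sim\mathcal N(0,Q)$ are i.i.d. and independent of $z=(z_i)$, and $Q$ is positive definite. Let $\mathcal F$ be generated by the $z_i$ and $\hat x_i$. Given $\mathcal F$-measurable centres $m_i$ and an $\mathcal F$-measurable symmetric positive definite matrix $A_N$, draw
$$\tilde x_i=m_i+A_N\xi_i,$$
with i.i.d. $\xi_i\sim\mathcal N(0,I_d)$ independent of $\mathcal F$. Let $\ell_N:\mathbb R^d\to(0,1]$ be deterministic and continuous. We assume throughout this section:

- **(A1)** For a probability measure $\mu$ with all moments, $\mu_N=\frac1N\sum_i\delta_{z_i}$ satisfies $\mu_N(g)\to\mu(g)$ in probability for every $g\in C_{\rm pol}$.
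- **(A2)** $\ell_N\to\ell>0$ locally uniformly.
- **(A3)** $A_N\to A$ in probability, with $A$ deterministic.
- **(A4)** $|A_N^{-1}(m_i-\hat x_i)|\le\beta(|\hat x_i|)$ for a fixed nondecreasing function $\beta$.

Put $\pi_i=\varphi_Q(\cdot-z_i)$, $p_i=\ell_N\pi_i$ and $q_i=\mathcal N(m_i,A_N^2)$, and denote their averages over $i$ by $\pi^{\rm mix}$, $p^{\rm mix}$ and $q^{\rm mix}$. The schemes $\mathtt{II}$, $\mathtt{MI}$ and $\mathtt{MM}$ use, respectively, the weights
$$v_i=\frac{p_i}{q_i}(\tilde x_i),\qquad v_i=\frac{p^{\rm mix}}{q_i}(\tilde x_i),\qquad v_i=\frac{p^{\rm mix}}{q^{\rm mix}}(\tilde x_i).$$
They return
$$\hat P(g)=\frac{S(g)}{S(1)},\qquad S(g)=\frac1N\sum_{i=1}^N v_i\,g(\tilde x_i).$$
In each case $\mathbb E[S(g)\mid\mathcal F]=\int g\,p^{\rm mix}$.

Let $\pi=\mu*\varphi_Q$, $p=\ell\pi$, $V=\operatorname{ran}A$ and $k=d-\dim V$. The intended limit is $P_\infty\propto p$. For $k\ge1$ and $0\le\lambda<\infty$, define the probability densities
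$$P_\lambda\propto p\,\gamma_\lambda(\pi^\perp),\qquad P_{\mathtt{II}}\propto\ell\cdot\big(\mu*(\varphi_Q\varphi_Q^\perp)\big),\qquad \gamma_\lambda(u)=\frac{1-e^{-\lambda u}}{\lambda},\quad\gamma_0(u)=u.$$
In particular, $P_0\propto\ell\,\pi\,\pi^\perp$ contains the prior marginal on $\ker A$ twice.

**Lemma 4.1 (the limits differ).** *Let $k\ge1$. For $g\in C_b$, the map $\lambda\mapsto P_\lambda(g)$ is continuous on $[0,\infty]$. Moreover, $P_\lambda(\pi^\perp)>P_\infty(\pi^\perp)$ for $\lambda<\infty$, and $P_{\mathtt{II}}\ne P_\infty$.*

**Proof.** The function $\pi^\perp$ is bounded, continuous, positive and nonconstant. Continuity follows by dominated convergence. Since $\gamma_\lambda$ is strictly increasing, $\pi^\perp$ and $\gamma_\lambda(\pi^\perp)$ have positive covariance under $P_\infty$, which gives the inequality. Finally, $\varphi_Q\varphi_Q^\perp\propto\varphi_{Q'}$ with $Q'\ne Q$, and $\mu*\varphi_{Q'}$ and $\mu*\varphi_Q$ have different covariances. ∎

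Let $s_1\le\dots\le s_d$ be the eigenvalues of $A_N$, and put
$$\lambda_N=\omega_k\,N\,(2\log N)^{k/2}\,s_1\cdots s_k .$$

**Theorem 4.2 (consistency).** *Under (A1)–(A4), $\hat P(g)\to P_\infty(g)$ in probability for every $g\in C_{\rm pol}$ in each of these cases:*

*(a) $k=0$, for all three schemes;*

*(b) $k\ge1$ and $(N\det A_N)^{-1}=O_{\mathbb P}(1)$, for $\mathtt{MM}$.*

**Theorem 4.3 (coverage law).** *Assume (A1)–(A4), $k\ge1$, and*

- **(A5)** *$s_k\sqrt{\log N}\to0$ in probability and $\mathbb P(s_1\ge e^{-\sqrt N})\to1$.*

*Then, for every $g\in C_b$, in probability,*
$$\hat P^{\mathtt{II}}(g)\to P_{\mathtt{II}}(g),\qquad \hat P^{\mathtt{MI}}(g)\to P_0(g),\qquad \hat P^{\mathtt{MM}}(g)-P_{\lambda_N}(g)\to0 .$$

### 4.1 Tubes and frozen ensembles

Let $k\ge1$. A matrix $L\in\mathbb R^{k\times d}$ of rank $k$ defines the tube $\mathcal T(L)=\{u:|Lu|\le1\}$. Its cross-section has volume $\tau(L)=\omega_k\det(LL^\top)^{-1/2}$. We call a sequence $L_N$ *thin* if its smallest singular value tends to infinity and $\ker L_N\to V$. Put
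$$\mathcal U_M(L)=B_M\cap\bigcup_{i:\ \hat x_i\in B_M}\big(\hat x_i+\mathcal T(L)\big),\qquad E_i(r)=\{x:|A_N^{-1}(x-m_i)|\le r\}.$$

In both theorems we may fix $g\ge0$ and place all $N$ on one probability space. By (A1), (A3), the conditional law of large numbers and Lemma A.1, every subsequence has a further subsequence along which the following hold almost surely:

- **(F1)** $\nu_N=\frac1N\sum_i\delta_{(z_i,\hat x_i)}$ converges weakly to $\nu(dz,dx)=\mu(dz)\varphi_Q(x-z)\,dx$, and all moments of $\mu_N$ converge.
- **(F2)** $A_N\to A$. If (A5) is assumed, also $s_k\sqrt{\log N}\to0$ and eventually $s_1\ge e^{-\sqrt N}$.
- **(F3)** If $k\ge1$, then for each $M\in\mathbb N$ and $\psi\in\{gp,p\}$ the event $\Omega_N(M,\psi)$ of Lemma A.1 eventually occurs.

We call such a realization *frozen*. By dominated convergence it suffices to prove the theorems for frozen realizations, where only the $\xi_i$ are random. Constants may then depend on the realization.

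For a frozen realization, $\pi^{\rm mix}\to\pi$ and $p^{\rm mix}\to p$ locally uniformly, and $\int gp^{\rm mix}\to\int gp$. Let $\Gamma_N$ have the rows $e_j^\top/s_j$, $j\le k$, where the $e_j$ are orthonormal eigenvectors of $A_N$. The other eigenvalues stay away from zero. Hence $\ker\Gamma_N\to V$ and
$$|\Gamma_Nu|\le|A_N^{-1}u|\le|\Gamma_Nu|+C|u|.$$
By (A4), there are constants $b_M$ such that
$$\big|\,|A_N^{-1}(x-m_i)|-|\Gamma_N(x-\hat x_i)|\,\big|\le b_M\qquad\text{for }x,\hat x_i\in B_M. \tag{4.1}$$

We also use that a sum $X$ of independent variables with values in $[0,b]$ satisfies
$$\mathbb V[X]\le b\,\mathbb E[X]. \tag{4.2}$$

### 4.2 Convergence analysis

**Proof of Theorem 4.2.** Fix a frozen realization and $\varepsilon>0$. We construct a termwise truncation $S^-\le S(g)$ whose summands, including the factor $1/N$, are uniformly $o(1)$, and for which $\liminf\mathbb ES^-\ge\int gp-\varepsilon$. Then (4.2) gives
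$$\limsup_N\mathbb E\Big|S(g)-\int gp\Big|\le2\varepsilon .$$
Applying this to $g$ and to $1$ proves the theorem.

(a) Since $A$ is invertible, $q_i\ge c_M>0$ on $B_M$ whenever $\hat x_i\in B_M$. By (F1), $q^{\rm mix}$ is also bounded below on $B_M$ for large $N$. For $\mathtt{MM}$ keep the terms with $\tilde x_i\in B_M$. For the other schemes keep those with $\hat x_i,\tilde x_i\in B_M$. The retained summands are $O(1/N)$. The discarded mean is at most
$$\int_{B_M^c}g\,\pi^{\rm mix}+\frac1N\sum_{i:\ \hat x_i\notin B_M}\int g\,(\pi_i+\pi^{\rm mix}).$$
By Cauchy–Schwarz and (F1), its limit superior is below $\varepsilon$ for large $M$.

(b) By tightness, it suffices to fix $c>0$ and consider those $N$ with $N\det A_N\ge c$. For $\Lambda>0$, define $\theta=\theta_N$ by
$$\omega_kN\theta^ks_1\cdots s_k=\Lambda.$$
Then $\theta$ is bounded. We shall use only the weaker facts
$$\theta s_k\to0,\qquad\theta=o(\sqrt{\log N}). \tag{4.3}$$
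The sequence $L_N=\Gamma_N/\theta$ is thin, with $N\tau(L_N)=\Lambda$ and $\|L_N\|=O(N)$. Keep the terms with $\tilde x_i\in\mathcal U_M(L_N)$. On this set, (4.1) gives
$$q^{\rm mix}\ge c'(N\det A_N)^{-1}e^{-(\theta+b_M)^2/2}.$$
The retained summands are therefore at most $C\det A_N\,e^{(\theta+b_M)^2/2}$. This tends to zero: where $\theta\le1$ use $\det A_N\to0$, and where $\theta>1$ use $\det A_N\le C/N$ and (4.3). By Lemma A.1,
$$\mathbb ES^-=\int_{\mathcal U_M(L_N)}gp^{\rm mix}\to\int_{B_M}gp\,\big(1-e^{-\Lambda(\pi\mathbf 1_{B_M})^\perp}\big).$$
This exceeds $\int gp-\varepsilon$ if first $M$ and then $\Lambda$ is chosen large. ∎

**Proof of Theorem 4.3.** Fix a frozen realization. By Lemma 4.1 and a further passage to subsequences, we may assume $\lambda_N\to\lambda\in[0,\infty]$.

For $\mathtt{MM}$ with $\lambda=\infty$, the number $\theta=\sqrt{2\log N}\,(\Lambda/\lambda_N)^{1/k}$ satisfies (4.3). The preceding proof then gives $\hat P(g)\to P_\infty(g)$.

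In the remaining cases, fix $\varepsilon\in(0,1)$ and put $r_\pm=\sqrt{2(1\pm\varepsilon)\log N}$. Define
$$D_i^\pm=E_i(r_\pm),\quad a_N=\lambda_N/N\quad\text{for }\mathtt{II},\mathtt{MI};\qquad D_i^\pm=\bigcup_jE_j(r_\pm),\quad a_N=\lambda_N\quad\text{for }\mathtt{MM}.$$
Let $S^\pm$ be the part of $S(g)$ formed by the terms with $\tilde x_i\in D_i^\pm$.

*Step 1: the upper truncation is inactive.* We have
$$\mathbb P(S(g)\ne S^+)\le N\,\mathbb P(|\xi_1|>r_+)\le CN^{-\varepsilon/2}.$$

*Step 2: the truncated means nearly agree.* For $\mathtt{II}$, $\mathtt{MI}$ and $\mathtt{MM}$ respectively, $\mathbb ES^\pm$ equals
$$\frac1N\sum_i\int_{E_i(r_\pm)}gp_i,\qquad\frac1N\sum_i\int_{E_i(r_\pm)}gp^{\rm mix},\qquad\int_{\bigcup_iE_i(r_\pm)}gp^{\rm mix}.$$
Apply Lemma A.2, in which now $N\tau_N=(1\pm\varepsilon)^{k/2}\lambda_N$. It shows that $\mathbb ES^\pm/a_N$ has a limit $J_\varepsilon^\pm$. As $\varepsilon\downarrow0$, both limits tend to a number $J(g)$, given in the three cases by
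$$\int g\,\ell\;\mu*(\varphi_Q\varphi_Q^\perp),\qquad\int gp\,\pi^\perp,\qquad\int gp\,\gamma_\lambda(\pi^\perp).$$

*Step 3: the lower truncation concentrates.* On $E_j(r_-)$ we have $q_j\ge c\,N^{\varepsilon-1}/\det A_N$, and $q^{\rm mix}\ge q_j/N$. The targets are bounded and $N\det A_N\le C\lambda_N$. Hence every summand of $S^-$ is at most $CN^{-\varepsilon}a_N$. By (4.2), $\mathbb V[S^-]=o(a_N^2)$.

Thus $\limsup\mathbb E|S^+/a_N-J_\varepsilon^-|\le J_\varepsilon^+-J_\varepsilon^-$. With Step 1 and $\varepsilon\downarrow0$, we get $S(g)/a_N\to J(g)$ in probability. Dividing by the same statement for $g=1$ finishes the proof. ∎

## 5. The Filtering Problem: A Rank Criterion

Consider
$$x_t=f(x_{t-1})+\eta_t,\qquad y_t=h(x_t)+\epsilon_t\in\mathbb R^m,\qquad x_0\sim p_0,$$
with independent noises $\eta_t\sim\mathcal N(0,Q)$ and $\epsilon_t\sim\mathcal N(0,R)$, where $Q$ and $R$ are positive definite. The observations are fixed, and $p_t^{\rm post}$ denotes the filtering distribution. We use two assumptions:

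- **(M)** $f$ and $h$ are continuous and of at most polynomial growth, and $p_0$ has all moments.
- **(H)** The affine hull of $h(\mathbb R^d)$ has dimension at least $d$.

The schemes of [KSW, Algorithm 2] start from i.i.d. particles $x_0^{(i)}\sim p_0$. Step $t$ is the construction of Section 4 with $z_i=f(x_{t-1}^{(i)})$, $\ell_N=\ell=\exp(-\frac12|y_t-h|_R^2)$ and
$$K_N=\hat C^{xy}(\hat C^y)^{-1},\qquad m_i=\hat x_i+K_N\big(y_t-h(\hat x_i)\big),\qquad A_N=(K_NRK_N^\top)^{1/2}.$$
Here $\hat C^{xy}$ is the sample cross-covariance of $\hat x_i$ and $h(\hat x_i)$, and $\hat C^y$ is $R$ plus the sample covariance of $h(\hat x_i)$. The three weightings give $\mathtt{II}_{\mathsf c}$, $\mathtt{MI}_{\mathsf c}$ and $\mathtt{MM}_{\mathsf c}^{\mathsf{str}}$. The particles $x_t^{(i)}$ are obtained from the output $\hat P_t$ by unbiased resampling.

If (H) fails, then $K_N$ never has rank $d$ and the weights are undefined. Under (H), the event $\operatorname{rank}K_N<d$ will have vanishing probability. On it we set $m_i=\hat x_i$ and $A_N=I_d$; this convention affects no result.

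We call a scheme *consistent at step $t$* if $\hat P_t(g)\to p_t^{\rm post}(g)$ in probability for all $g\in C_b$. The error studied in [KSW] is
$$\mathsf d_t=\sup_{g\in C_b,\ \|g\|_\infty\le1}\mathbb E\Big[\Big(\frac1N\sum_ig(x_t^{(i)})-p_t^{\rm post}(g)\Big)^2\Big]^{1/2}.$$
By Jensen's inequality, $\mathsf d_t$ is at least the corresponding error of $\hat P_t$. Our lower bounds therefore hold for every unbiased resampling rule, including the systematic rule of [KSW].

### 5.1 The size of the Kalman gain

Let $\mu$ be the image of $p_{t-1}^{\rm post}$ under $f$. Then $\pi$ is the true forecast density and $P_\infty=p_t^{\rm post}$. Put
$$C^{xy}=\operatorname{Cov}_\pi[x,h(x)],\qquad C^y=\operatorname{Cov}_\pi[h(x)]+R,\qquad K=C^{xy}(C^y)^{-1},\qquad k_t=d-\operatorname{rank}K .$$
We say that step $t$ has *accurate input* if $\mu_N(g)-\mu(g)=O_{\mathbb P}(N^{-1/2})$ for all $g\in C_{\rm pol}$. Under (M), this always holds for $t=1$.

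**Lemma 5.1.** *Assume (M), (H), and (A1) at step $t$. Then $K_N\to K$ in probability, $\mathbb P(\operatorname{rank}K_N=d)\to1$ and $1/s_1=O_{\mathbb P}(\sqrt N)$. If the input is accurate and $k_t\ge1$, then also $s_{k_t}=O_{\mathbb P}(N^{-1/2})$.*

The proof is in Appendix B. The lemma gives (A3), with $V=\operatorname{ran}C^{xy}$ and $k=k_t$. Since $A_N^{-1}K_NR^{1/2}$ has orthonormal rows,
$$|A_N^{-1}(m_i-\hat x_i)|\le|y_t-h(\hat x_i)|_R, \tag{5.1}$$
which gives (A4).

### 5.2 Consistency and its failure

**Theorem 5.2 (rank criterion).** *Assume (M) and (H). Let $t=1$, or more generally let step $t$ have accurate input.*

*(a) Each of $\mathtt{II}_{\mathsf c}$ and $\mathtt{MI}_{\mathsf c}$ is consistent at step $t$ if and only if $k_t=0$. For $k_t\ge1$, their outputs converge weakly in probability to $P_{\mathtt{II}}$ and $P_0$, respectively.*

*(b) $\mathtt{MM}_{\mathsf c}^{\mathsf{str}}$ is consistent at step $t$ if and only if $k_t\le2$. For $k_t\ge3$, its output converges weakly in probability to*
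$$P_0\propto p_t^{\rm post}\,\pi^\perp .$$

*In all inconsistent cases, $\liminf_N\mathsf d_t>0$.*

**Proof.** Write $k=k_t$. For $k=0$, apply Theorem 4.2(a). For $k\ge1$, Lemma 5.1 gives (A5), together with
$$(N\det A_N)^{-1}=O_{\mathbb P}(N^{k/2-1}),\qquad\lambda_N=O_{\mathbb P}\big(N^{1-k/2}(\log N)^{k/2}\big).$$
Theorem 4.3 gives the limits in (a). For $k\in\{1,2\}$, Theorem 4.2(b) applies to the mixture scheme. For $k\ge3$ we have $\lambda_N\to0$ in probability, and Theorem 4.3 gives the limit $P_0$. By Lemma 4.1, both $P_0$ and $P_{\mathtt{II}}$ differ from $p_t^{\rm post}$. A bounded continuous function that separates them from it bounds $\mathsf d_t$ below. ∎

**Corollary 5.3 (several steps).** *Assume (M) and (H), and use multinomial or stratified resampling. If $k_t\le2$ for all $t\le T$, then $\mathtt{MM}_{\mathsf c}^{\mathsf{str}}$ is consistent at all steps $t\le T$. If $k_t=0$ for all $t\le T$, the same holds for all three schemes.*

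**Proof.** Assumption (A1) holds at step 1. If it holds at step $t$, then Lemma 5.1 and Theorem 4.2 give $\hat P_t(g)\to p_t^{\rm post}(g)$ for all $g\in C_{\rm pol}$. Accurate input is not needed here. Both resampling rules have conditional variance at most $\hat P_t(g^2)/N$ [DCM]. Since $g\circ f\in C_{\rm pol}$, (A1) holds at step $t+1$. ∎

At the last consistent corank, no polynomial error bound is possible.

**Theorem 5.4 (corank two).** *Assume (M), (H) and $k_1=2$. There is $c>0$ such that $\mathtt{MM}_{\mathsf c}^{\mathsf{str}}$ satisfies*
$$\mathsf d_1\ge c\,(\log N)^{-m/2}\qquad\text{for all large }N.$$

**Proof.** Lemma B.2 provides events $\mathcal E_N\in\mathcal F$ with $\mathbb P(\mathcal E_N)\ge c(\log N)^{-m}$ on which $s_1\asymp s_2\asymp(N\log N)^{-1/2}$. On these events the bounds in (A5) hold, and $\lambda_N\le\Lambda$ for a constant $\Lambda$.

The pairs $(z_i,\hat x_i)$ are i.i.d. Each empirical average needed in (F1) and (F2) therefore deviates from its mean by a fixed amount with probability $O(1/N)$. The events in (F3) fail with still smaller probability. All these probabilities are $o(\mathbb P(\mathcal E_N))$. Thus the reduction to frozen realizations remains valid under $\mathbb P(\cdot\mid\mathcal E_N)$, and this conditioning does not change the law of the $\xi_i$.

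The proof of Theorem 4.3 now shows that $\hat P_1(g)-P_{\lambda_N}(g)\to0$ in conditional probability. Take $g=\pi^\perp/\|\pi^\perp\|_\infty$. By Lemma 4.1,
$$\inf_{0\le\lambda\le\Lambda}P_\lambda(g)>P_\infty(g).$$
Hence $\mathsf d_1^2\ge c\,\mathbb P(\mathcal E_N)$ for large $N$. ∎

**Example 5.5 (squared observations).** Let $f(x)=x$, $p_0=\mathcal N(0,\frac12I_d)$, $Q=\frac12I_d$ and $h(x)=(x_1^2,\dots,x_d^2)$. Then (M) and (H) hold, $\pi=\varphi_I$, and $k_1=d$ by symmetry. We obtain
$$p_1^{\rm post}\propto\ell\,\varphi_I,\qquad P_0\propto\ell\,\varphi_{I/2},\qquad P_{\mathtt{II}}\propto\ell\,\varphi_{3I/4}.$$
Since $K_N\to0$, the unweighted EnKF converges to $\varphi_I$. For fixed $y_1$ and $R=\rho I_d$ with $\rho$ large, that limit is nearly exact. For $d\ge3$, mixture reweighting then removes about half of the variance.

**Remark 5.6.** The Lorenz–63 benchmark of [KSW], with its initial mean $(0,0,22)$, is invariant under $(u,v,w)\mapsto(-u,-v,w)$. If its components are observed through their squares, then $k_1\ge2$. The individual schemes are then inconsistent, and the mixture scheme obeys no polynomial error bound. This does not concern the identity and arctangent observations tested in [KSW].

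## 6. Partial and Weak Observations

For $m\ge d$, exact rank deficiency typically comes from a symmetry. For $m<d$ it is unavoidable, and the proposals are singular. How to treat such singularities is a further question in [KSW, Section 9]. A natural remedy is to add independent $\mathcal N(0,\delta_N^2I_d)$ noise to the analysis particles, so that
$$A_N^2=K_NRK_N^\top+\delta_N^2I_d,\qquad 0<\delta_N\to0. \tag{6.1}$$

**Corollary 6.1 (sharp jitter).** *Assume (M), but not (H), and use (6.1).*

*(a) Suppose that $\liminf_NN\delta_N^{k_t}>0$ for all $t\le T$. With multinomial or stratified resampling, the mixture scheme is consistent at all steps $t\le T$. In particular, $\delta_N=N^{-1/d}$ works for every such model.*

*(b) Let $\operatorname{rank}C^{xy}=m<d$ at step 1, put $k=d-m$, and let $\delta_N\ge e^{-\sqrt N}$. The mixture scheme is consistent at step 1 if and only if*
$$N\delta_N^k(\log N)^{k/2}\to\infty.$$
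*The two individual schemes are inconsistent whenever $\delta_N\sqrt{\log N}\to0$.*

**Proof.** The convergence $K_N\to K$ does not use (H). Inequality (5.1) persists because $\|A_N^{-1}K_NR^{1/2}\|\le1$.

For (a), we have $\det A_N\ge c\,\delta_N^{k_t}$ with probability tending to one. Apply Theorem 4.2 and the induction of Corollary 5.3.

For (b), we have $s_1=\dots=s_k=\delta_N$. Along subsequences with $\delta_N\sqrt{\log N}\to0$, the claims follow from Theorem 4.3 and Lemma 4.1. Along subsequences on which $\delta_N\sqrt{\log N}$ is bounded away from zero, $N\delta_N^k\to\infty$ and (a) applies. ∎

The effect also controls the ensemble size when the gain has full rank but is small.

**Example 6.2 (a linear-Gaussian model).** Take the dynamics of Example 5.5, with $h(x)=\kappa x$, $R=I_d$ and $y_1$ fixed. Let $\kappa=\kappa_N\to0$, with $\kappa\ge\exp(-N^{1/3})$. Both the posterior and the unweighted EnKF tend to $\mathcal N(0,I_d)$.

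For either gain of [KSW], $K_N=\kappa(\hat\Sigma^{-1}+\kappa^2I_d)^{-1}$, where $\hat\Sigma\to I_d$ estimates the forecast covariance. Thus (A1)–(A4) hold with constant $\ell$, with $k=d$, and with $s_j/\kappa\to1$ in probability. The argument for Corollary 6.1(b) shows that the error of $\mathtt{MM}_{\mathsf c}^{\mathsf{str}}$ at step 1 vanishes if and only if
$$N\kappa^d(\log N)^{d/2}\to\infty .$$
In contrast, $\mathtt{MI}_{\mathsf c}$ and $\mathtt{II}_{\mathsf c}$ converge to $\mathcal N(0,\frac12I_d)$ and $\mathcal N(0,\frac34I_d)$ as long as $\log N=o(\kappa^{-2})$. Here mixture proposals reduce the required ensemble size from at least exponential to polynomial in $1/\kappa$.

## 7. Inconsistency of the TQMC-Enhanced EnKF

Let $f\equiv0$, $Q=I_d$ and $m=d$, with arbitrary $R$ and observations. Consider the two models
$$\text{(i)}\ \ d=2,\ \ h(x)=(x_1^2,x_2^2);\qquad\qquad\text{(ii)}\ \ d=1,\ \ h(x)=(1-2x^2)e^{-x^2/2}.$$
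At every step, $\pi^{\rm mix}=\pi=\varphi_I$ and $k_t=d$.

Let $N=2^n$, and let $(u_i)$ and $(u_i')$ be independent scramblings of the first $N$ Sobol' points. In these models the scheme $\mathtt{QMC}\text{-}\mathtt{MM}_{\mathsf c}$ of [KSW, Algorithm 4] takes the following form. It sets $\hat x_i=\Phi^{-1}(u_i)$, using the componentwise normal quantile function, and builds $K_N$ and $q^{\rm mix}$ as before. It then sets $\tilde x_i=\Theta(u_i')$ and $v_i=(p/q^{\rm mix})(\tilde x_i)$. We allow $\Theta$ to be any $\mathcal F$-measurable map that pushes the uniform law to $q^{\rm mix}$.

For $d\le2$, the Sobol' points form a $(0,n,d)$-net in base 2. We use three facts about nested uniform scrambling [O95, O97]:

- **(Q1)** Each scrambled point is uniform on the unit cube.
- **(Q2)** Almost surely, every dyadic box of volume $1/N$ contains exactly one point.
- **(Q3)** $\mathbb V[\frac1N\sum_iF(u_i)]\le e\,\|F\|_2^2/N$ for every $F\in L^2$.

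**Theorem 7.1.** *In models (i) and (ii), $\mathtt{MM}_{\mathsf c}^{\mathsf{str}}$ is consistent at every step. With nested uniform scrambling, the output of $\mathtt{QMC}\text{-}\mathtt{MM}_{\mathsf c}$ at every step converges weakly in probability to $P_0\propto\ell\,\pi^2$, which is not the posterior.*

**Proof.** Since $f\equiv0$, every step has accurate input, and the first claim is Theorem 5.2(b).

Given the first $n$ digits of all coordinates, the remaining digits of the scrambled points are independent and uniform. The forecast ensemble thus has a joint density. The function $\det\hat C^{xy}$ of the ensemble is real-analytic, and by Lemma 5.1 it is not identically zero for large $N$. So $K_N$ is almost surely invertible.

*Step 1: the gain is small.* Partition the cube into $N$ congruent dyadic boxes with sides of order $N^{-1/d}$. Let $F_n$ be the boxwise average of $F$. By (Q2) the net integrates $F_n$ exactly. By (Q3), its mean-square error for $F$ is at most $e\|F-F_n\|_2^2/N$.

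In (i), let $F=\psi\circ\Phi^{-1}$ with $\psi$ a polynomial. On boxes inside $[N^{-1/4},1-N^{-1/4}]^2$, we have $|\nabla F|\le CN^{1/4}(\log N)^C$. These boxes contribute $N^{-1/2+o(1)}$ to $\|F-F_n\|_2^2$. The others have total area $O(N^{-1/4})$ and contribute $O(N^{-1/8})$, by Cauchy–Schwarz and $F\in L^4$. Since $x$ and $xh(x)^\top$ have mean zero, $\hat C^{xy}=O_{\mathbb P}(N^{-9/16})$.

In (ii), both $\psi=h$ and $\psi=xh$ have mean zero. For each of them, $F'$ is a polynomial in $\Phi^{-1}$ and so lies in $L^2$. Poincaré's inequality gives $\|F-F_n\|_2=O(1/N)$. Hence $\hat C^{xy}=O_{\mathbb P}(N^{-3/2})$.

Since $\hat C^y\succeq R$, in both models $\|K_N\|=O_{\mathbb P}(N^{-1/d-1/16})$.

*Step 2: almost all ellipsoids are disjoint.* Let $r\in\{r_-,r_+\}$ be as in the proof of Theorem 4.3, and put $\rho_N=N^{-1/d-1/20}$. By (Q1), $\max_i|h(\hat x_i)|=O_{\mathbb P}(\log N)$. So, with probability tending to one, $E_i(r)\subset\hat x_i+B_{\rho_N}$ for all $i$.

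The expected fraction of points $u_i$ within distance $\rho_N$ of the boundary of their box is $O(N^{-1/20})$. Since $\Phi$ is 1-Lipschitz, it maps the ellipsoids of all other indices into distinct boxes. All ellipsoids have the same volume $\tau_N$, and $gp$ is bounded and uniformly continuous for $g\in C_b$. Therefore
$$\frac1{N\tau_N}\int_{\bigcup_iE_i(r)}gp=\frac1N\sum_i(gp)(\hat x_i)+o_{\mathbb P}(1)\to\int gp\,\pi\quad\text{in probability}. \tag{7.1}$$

*Step 3: truncation.* Take $g\ge0$, condition on $\mathcal F$, and define $S^\pm$ as for $\mathtt{MM}$ in the proof of Theorem 4.3. Each $\tilde x_i$ has law $q^{\rm mix}$. Hence again $\mathbb P(S(g)\ne S^+)\le N\mathbb P(|\xi_1|>r_+)$, and the formula for $\mathbb ES^\pm$ is unchanged. By (Q3),
$$\mathbb V[S^-]\le\frac eN\int_{\bigcup_iE_i(r_-)}\frac{g^2p^2}{q^{\rm mix}}\le CN^{-\varepsilon}\lambda_N\,\mathbb ES^- .$$
With (7.1) in place of Lemma A.2, that proof gives $S(g)/\lambda_N\to\int gp\,\pi$ in probability. Normalizing and applying Lemma 4.1 finishes the proof. ∎

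**Remark 7.2.** Apart from the invertibility of $K_N$, the proof uses only (Q1)–(Q3). These also hold for Matoušek's affine scrambling [Ma], which [KSW] use. For that scrambling, the conclusion holds on the event that the gain is invertible, that is, whenever the weights are defined.

## 8. Conclusion

Exact importance weights do not by themselves make the EnKF consistent. At a step with accurate input, individual proposals tolerate no rank deficiency in the mean-field gain, and mixture proposals tolerate exactly two missing directions. With TQMC, one missing direction can cause failure. The conditional error bound of [KSW] is not contradicted. However, any extension of it to nonlinear observations must restrict the rank of the gain or widen the proposals, and Corollary 6.1 quantifies the second option.

We have not determined convergence rates for $k\le1$ or the exact power of the logarithm for $k=2$. Our multi-step positive results do not cover systematic resampling.

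## Appendix A. Auxiliary Results for the Proofs of Theorems 4.2 and 4.3

Let $k\ge1$. We first record three facts about tubes.

By Fubini's theorem, uniformly in $x$, $L$ and $i$,
$$\operatorname{vol}\big((x+\mathcal T(L))\cap B_M\big)\le C_M\tau(L),\qquad\int_{x+\mathcal T(L)}\pi_i\le C\tau(L). \tag{A.1}$$

Outside $B_M$ we have $\pi_i\le Ce^{-c(M-|z_i|)_+^2}\varphi_{2Q}(\cdot-z_i)$. Under (F1), the measures $\mu_N$ are tight. So there is a function $\zeta(M)\to0$ such that, for all $N$, all $L$ and arbitrary points $x_i$,
$$\frac1N\sum_i\int_{(x_i+\mathcal T(L))\setminus B_M}\pi_i\le\zeta(M)\,\tau(L). \tag{A.2}$$

Finally, let $L_N$ be thin, let $x_N\to x\in B_M$, and let $\psi_N\to\psi$ locally uniformly, with $\psi\ge0$ continuous. Then
$$\frac1{\tau(L_N)}\int_{(x_N+\mathcal T(L_N))\cap B_M}\psi_N\to(\psi\mathbf 1_{B_M})^\perp(x). \tag{A.3}$$
To see this, write the tube as the product of $\ker L_N$ and its cross-section, whose diameter tends to zero. Identify $\ker L_N$ with $V$ by rotations tending to the identity. Dominated convergence applies because $\partial B_M$ meets $x+V$ in a null subset of $x+V$.

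The next lemma allows the tube to depend on the sample. This is needed because the gain does.

**Lemma A.1 (uniform coverage).** *Let $M\in\mathbb N$ and let $\psi\ge0$ be continuous. There are events $\Omega_N(M,\psi)\in\mathcal F$, of probability at least $1-C\exp(-cN^{3/4})$, with the following property. Consider a realization for which (F1) holds and these events eventually occur. Then every thin sequence with $\|L_N\|\le e^{\sqrt N}$ for large $N$ and $N\tau(L_N)\to\lambda\in[0,\infty)$ satisfies*
$$\frac1{N\tau(L_N)}\int_{\mathcal U_M(L_N)}\psi\to\int_{B_M}\psi\,\gamma_\lambda\big((\pi\mathbf 1_{B_M})^\perp\big).$$

**Proof.** Put $Y(L)=\int_{\mathcal U_M(L)}\psi$. Let $\mathcal G_N$ be the set of $k\times d$ matrices of rank $k$ with entries in $N^{-1}\mathbb Z$ and norm at most $e^{2\sqrt N}$. It has at most $e^{C\sqrt N}$ elements. Let $\Omega_N$ be the event that
$$|Y(L)-\mathbb E[Y(L)\mid z]|\le N^{7/8}\tau(L)\qquad\text{for all }L\in\mathcal G_N.$$

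McDiarmid's inequality [McD] states that a function of $N$ independent variables with differences bounded by $b$ deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/(Nb^2)}$. Given $z$, the $\hat x_i$ are independent. By (A.1), changing one of them changes $Y(L)$ by at most $C\tau(L)$. A union bound over $\mathcal G_N$ gives the stated probability.

Suppose first that $L_N\in\mathcal G_N$ is thin and that $\tau=\tau(L_N)$ satisfies $N\tau\to\lambda$. By independence and the symmetry of the tube,
$$\mathbb E[Y(L_N)\mid z]=\int_{B_M}\psi(x)\Big(1-\prod_i(1-\alpha_i(x))\Big)dx,\qquad\alpha_i(x)=\int_{(x+\mathcal T(L_N))\cap B_M}\pi_i .$$
By (A.1), $\alpha_i\le C\tau$. Hence
$$\Big|\prod_i(1-\alpha_i)-e^{-\sum_i\alpha_i}\Big|\le\sum_i\alpha_i^2=o(N\tau).$$
By (A.3), $\sum_i\alpha_i(x)/(N\tau)\to(\pi\mathbf 1_{B_M})^\perp(x)$, boundedly. Dominated convergence and the definition of $\Omega_N$ give the claim.

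For general $L_N$, round the entries of $(1\pm N^{-1/2})L_N$ to $N^{-1}\mathbb Z$, and call the results $L_N^\pm$. They are thin, eventually lie in $\mathcal G_N$, and satisfy $\tau(L_N^\pm)/\tau(L_N)\to1$. On $B_{2M}$ the rounding changes $|Lu|$ by $O(1/N)$. Thus, for large $N$,
$$\mathcal U_M(L_N^+)\subset\mathcal U_M(L_N)\subset\mathcal U_M(L_N^-),$$
and the claim follows. ∎

**Lemma A.2 (mass of the ellipsoids).** *Fix $0\le g\in C_b$ and a frozen realization under (A5). Let $r=r_N\to\infty$ with $rs_k\to0$. Put $E_i=E_i(r)$ and $\tau_N=\omega_kr^ks_1\cdots s_k$. Then*
$$\frac1{N\tau_N}\sum_i\int_{E_i}gp_i\to\int g\,\ell\;\mu*(\varphi_Q\varphi_Q^\perp),\qquad\frac1{N\tau_N}\sum_i\int_{E_i}gp^{\rm mix}\to\int gp\,\pi^\perp.$$
*If $N\tau_N\to\lambda<\infty$, then also*
$$\frac1{N\tau_N}\int_{\bigcup_iE_i}gp^{\rm mix}\to\int gp\,\gamma_\lambda(\pi^\perp).$$

**Proof.** Every $E_i$ lies in $m_i+\mathcal T(\Gamma_N/r)$, a tube of cross-section $\tau_N$. Discard the indices with $\hat x_i\notin B_M$ and restrict all integrals to $B_M$. By (A.1) and (A.2), this changes each of the three expressions by at most
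$$\frac CN\#\{i:\hat x_i\notin B_M\}+C\zeta(M).$$
This bound vanishes as $N\to\infty$ and then $M\to\infty$.

By (4.1), inside $B_M$ each remaining $E_i$ lies between the tubes $\hat x_i+\mathcal T(\Gamma_N/(r\mp b_M))$. Both sequences $L_N=\Gamma_N/(r\mp b_M)$ are thin, eventually have norm at most $e^{\sqrt N}$, and satisfy $\tau(L_N)/\tau_N\to1$. It suffices to compute the limits with these tubes in place of the $E_i$.

Up to a factor $1+o(1)$, the first expression becomes $\nu_N(F_N)$, where
$$F_N(z,x)=\frac{\mathbf 1_{B_M}(x)}{\tau(L_N)}\int_{(x+\mathcal T(L_N))\cap B_M}g\,\ell_N\,\varphi_Q(\cdot-z).$$
These functions are uniformly bounded. By (A.3), if $(z_N,x_N)\to(z,x)$ with $|x|\ne M$, then
$$F_N(z_N,x_N)\to F(z,x):=\mathbf 1_{B_M}(x)\big(g\ell\,\varphi_Q(\cdot-z)\mathbf 1_{B_M}\big)^\perp(x).$$
The extended continuous mapping theorem gives $\nu_N(F_N)\to\nu(F)$. Letting $M\to\infty$ and using $\int\psi\chi^\perp=\int\psi^\perp\chi$ gives the first limit. The second follows in the same way, with $\pi^{\rm mix}$ in place of $\varphi_Q(\cdot-z)$.

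In the third expression, (A.1) allows us to replace $p^{\rm mix}$ by $p$ on $B_M$. Lemma A.1 gives the limit $\int_{B_M}gp\,\gamma_\lambda((\pi\mathbf 1_{B_M})^\perp)$. Monotone convergence as $M\to\infty$ completes the proof. ∎

## Appendix B. Auxiliary Results for the Proofs of Theorems 5.2 and 5.4

Assume (M) and (H), so that $m\ge d$. Let $\bar x$ and $\bar h$ be the means of $x$ and $h(x)$ under $\pi$. Put $\Psi(x)=(x-\bar x)(h(x)-\bar h)^\top$, so that $\pi(\Psi)=C^{xy}$.

**Lemma B.1.** *Let $1\le j\le d$, and let $U\in\mathbb R^{d\times j}$ and $W\in\mathbb R^{m\times(m-d+j)}$ have orthonormal columns. Then the span of $\{U^\top\Psi(x)W:x\in\mathbb R^d\}$ contains a matrix of rank $j$.*

**Proof.** The vectors $h(x)-\bar h$ span a space of dimension at least $d$, and $\dim\ker W^\top=d-j$. So there are $x_1,\dots,x_j$ for which the vectors $W^\top(h(x_l)-\bar h)$ are linearly independent. This is an open condition. After a small perturbation, the vectors $U^\top(x_l-\bar x)$ are independent as well. Then $\sum_lU^\top\Psi(x_l)W$ has rank $j$. ∎

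**Proof of Lemma 5.1.** For $\psi\in C_{\rm pol}$, the average $\frac1N\sum_i\psi(\hat x_i)$ has conditional mean $\mu_N(\psi*\varphi_Q)$ given $z$, and conditional variance $O_{\mathbb P}(1/N)$. Hence $\hat C^{xy}$, $\hat C^y$ and $K_N$ converge in probability to $C^{xy}$, $C^y$ and $K$. With accurate input the errors are $O_{\mathbb P}(N^{-1/2})$, which bounds the $k_t$ smallest singular values of $K_NR^{1/2}$ from above.

It remains to show that $\mathbb P(\sqrt N\sigma_{\min}(\hat C^{xy})\le\varepsilon_N)\to0$ for every sequence $\varepsilon_N\to0$. Passing to subsequences and conditioning, we may take $z$ deterministic, with $\mu_N\to\mu$ weakly and in all moments.

Write $\hat C^{xy}=C_N+N^{-1/2}G_N$, where $C_N\to C^{xy}$ is the cross-covariance under $\pi^{\rm mix}$. Let $\Psi_N$ be defined like $\Psi$, with means taken under $\pi^{\rm mix}$. Then
$$G_N=N^{-1/2}\sum_i\big(\Psi_N(\hat x_i)-\mathbb E\Psi_N(\hat x_i)\big)+o_{\mathbb P}(1).$$
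By Lyapunov's central limit theorem, $G_N$ converges in law to a centred Gaussian matrix $G$. For every matrix $B$,
$$\mathbb V[\langle B,G\rangle]=\int\mathbb V[\langle B,\Psi(z+\eta)\rangle]\,\mu(dz),\qquad\eta\sim\mathcal N(0,Q). \tag{B.1}$$
This variance vanishes exactly when $\langle B,\Psi\rangle$ is constant. By Skorokhod's theorem we may assume $G_N\to G$ almost surely.

Pass to a subsequence along which the singular vectors of $\sqrt NC_N$ converge, $j$ of its $d$ singular values have finite limits, and the others tend to infinity. If $j=0$, we are done.

Otherwise, let the columns of $U_N\to U$ be the left singular vectors of the $j$ bounded singular values. Let the columns of $W_N\to W$ be an orthonormal basis of the orthogonal complement of the right singular vectors of the diverging ones. Then
$$\sqrt NC_NW_N=U_N\Delta_N,\qquad\Delta_N\to\Delta,\qquad U^\top C^{xy}=0.$$
The last identity says that $U^\top\Psi W$ has mean zero under $\pi$. By (B.1), $U^\top GW$ is therefore a nondegenerate Gaussian on the span in Lemma B.1. The polynomial $X\mapsto\det((\Delta+X)(\Delta+X)^\top)$ is not identically zero on this span, as one sees by taking large multiples of a matrix of rank $j$. So $\Delta+U^\top GW$ has rank $j$ almost surely.

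Suppose that, along a subsequence, unit vectors $a_N\to a$ satisfy $a_N^\top(\sqrt NC_N+G_N)\to0$. Then $a_N^\top\sqrt NC_N$ is bounded, so $a=Uw$ with $|w|=1$. Multiplying on the right by $W_N$ gives $w^\top(\Delta+U^\top GW)=0$, which is impossible at rank $j$. Hence $\liminf\sqrt N\sigma_{\min}(\hat C^{xy})>0$ almost surely. ∎

**Lemma B.2 (small gains are not rare).** *Let $t=1$ and $k_1=2$. For large $N$ there are events $\mathcal E_N\in\mathcal F$ with $\mathbb P(\mathcal E_N)\ge c(\log N)^{-m}$, on which $K_N$ has rank $d$ and*
$$c(N\log N)^{-1/2}\le s_1\le s_2\le C(N\log N)^{-1/2}.$$

**Proof.** Let the columns of $U$, $U'$ and $W$ be orthonormal bases of $V^\perp$, $V$ and $\ker C^{xy}$. Let $\mathcal S\subset\mathbb R^{2\times m}$ be the span of the matrices $U^\top\Psi(x)$. By Lemma B.1 there is $G_0\in\mathcal S$ such that $G_0W$ has rank two. The matrix obtained by stacking $G_0$ on $U'^\top C^{xy}$ then has rank $d$.

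For a small fixed $\varepsilon>0$, let $\mathcal E_N$ be the event that
$$\big\|\sqrt{N\log N}\,U^\top\hat C^{xy}-G_0\big\|\le\varepsilon,\qquad\|\hat C^{xy}-C^{xy}\|\le\varepsilon,\qquad\|\hat C^y-C^y\|\le\varepsilon.$$
On $\mathcal E_N$, uniformly in $w\in\mathbb R^d$,
$$|w^\top K_NR^{1/2}|^2\asymp\frac{|U^\top w|^2}{N\log N}+|U'^\top w|^2.$$
The min–max principle gives the bounds on $s_1$ and $s_2$.

The $\hat x_i$ are i.i.d. with law $\pi$. The last two conditions therefore fail with probability $O(1/N)$. Also,
$$\mathbb E\Big\|\hat C^{xy}-\frac1N\sum_i\Psi(\hat x_i)\Big\|=O(1/N).$$
Outside an event of probability $O(\sqrt{\log N/N})$, the first condition thus holds whenever $N^{-1/2}\sum_iU^\top\Psi(\hat x_i)$ lies in the ball with centre $G_0/\sqrt{\log N}$ and radius $\varepsilon/(2\sqrt{\log N})$.

The summands are centred, have finite third moments, and have nondegenerate covariance on $\mathcal S$. For such i.i.d. sums, the multivariate Berry–Esseen theorem [Be] bounds the error of the Gaussian approximation by $O(N^{-1/2})$, uniformly over convex sets. The ball has Gaussian measure at least $c(\log N)^{-\dim\mathcal S/2}\ge c(\log N)^{-m}$, which dominates all the error terms. ∎
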